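# THE CLUSTERING OF OPTIMAL EIGENVALUES WITHOUT SYMMETRY OR CONVEXITY

Claude

*Autonomous unpublished manuscript*

Suppose that the sum of the $k$ largest eigenvalues is minimized over an affine family of symmetric matrices of order $n$ with $m>k(n-k)$ parameters. Pataki proved that the $k$th eigenvalue is then multiple at every extreme optimal solution, and he bounded its multiplicity from below.

We show that neither symmetry nor convexity is needed. We minimize the sum of the $k$ largest real parts of the eigenvalues over an affine family of arbitrary real matrices, and consider any local minimizer that is not the midpoint of a segment on which the objective is constant. The same threshold and the same bound hold for the number of eigenvalues sharing the $k$th real part. Moreover, each nonreal pair among them counts as two extra parameters in the bound. The case $k=1$ is the minimization of the spectral abscissa.

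This follows from an inequality valid for all weighted sums of the real parts. For nonincreasing nonnegative weights, the inequality is exact at every matrix whose nonreal eigenvalues are simple. We also treat the spectral radius, and strict local minimizers in holomorphic families.

*Key words.* Eigenvalue-optimization, spectral abscissa, sum of eigenvalues, multiplicity, nonsmooth optimization.

**1. Introduction.** For a real $n$ by $n$ matrix $B$, let $\alpha_1(B)\ge\dots\ge\alpha_n(B)$ be the real parts of its eigenvalues, listed with algebraic multiplicity. For $1\le k<n$ put

$$f_k(B)=\sum_{i=1}^k\alpha_i(B).$$

Given real matrices $A_0,\dots,A_m$, we write $A(x)=A_0+\sum_{i=1}^m x_iA_i$ and study the problem

$$\operatorname{Min}\{f_k(A(x)):x\in\mathbb R^m\}.\tag{1.1}$$

With symmetric data, (1.1) is convex and can be written as a semidefinite program. Cullum, Donath, and Wolfe (1975) noticed that the $k$th eigenvalue is often multiple at its solutions. Pataki (1998) proved that this is forced at extreme solutions once $m>k(n-k)$, and gave the lower bound on the multiplicity recalled in Theorem 1.1 below. Generic upper bounds are due to Shapiro and Fan (1995).

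Pataki's proof rests on a rank bound for semidefinite programs, found also by Barvinok (1995). That bound was refined by Barvinok (2001) and by Im and Wolkowicz (2021). It was carried over to other sets defined by spectral constraints by Tantipongpipat et al. (2019) and by Li and Xie (2023). All these results concern convex sets.

Without symmetry, $f_k$ is neither convex nor locally Lipschitz. The problem remains important, since $f_1$ is the *spectral abscissa*, which governs the stability of $\dot u=Bu$. Burke, Lewis, and Overton (2001a, 2001b) exhibited minimizers of $f_1$ with multiple eigenvalues. They showed that, under nondegeneracy conditions, the multiplicities persist when the data are perturbed. Results that force many eigenvalues to be active are known for affine families of polynomials, that is, of companion matrices; see Blondel et al. (2012) and Eaton et al. (2017). We know of no such result for general affine families of real matrices.

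We prove that Pataki's theorem holds for all such families, with no loss in the bound. Call $x^*$ an *extreme local minimizer* of a function if it is a local minimizer and is not the midpoint of a nondegenerate segment on which the function is constant. Every strict local minimizer is extreme. For a convex function, the extreme local minimizers are precisely the extreme points of the optimal set.

Let $x^*$ be an extreme local minimizer of (1.1). Let $a$, $r$ and $b$ be the numbers of eigenvalues of $A(x^*)$ whose real part is larger than, equal to, and smaller than $\alpha_k$. Let $c$ be the number of nonreal conjugate pairs among the $r$ middle ones, and put $t(i)=i(i+1)/2$. Our main result, Theorem 4.1, shows that $m>k(n-k)$ implies

$$\alpha_k(A(x^*))=\alpha_{k+1}(A(x^*)),\qquad t(a)+t(b)\le t(n)-m-1-2c.\tag{1.2}$$

For symmetric data $c=0$, and we recover Pataki's theorem. For the spectral abscissa with $m\ge n$, the number $r$ of active eigenvalues satisfies

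$$rn-\binom r2\ \ge\ m+1+2c .$$

Clustering here means that eigenvalues share a real part. The theorem also applies to every weighted sum of the $\alpha_i$, with no condition on the signs or the order of the weights.

Theorem 4.2 is a converse. For $f_k$, and more generally for nonincreasing nonnegative weights, it determines the exact number of parameters with which a given matrix can occur at an extreme local minimizer. The matrix is arbitrary, except that the nonreal eigenvalues in its clusters must be simple. In particular, the inequality in (1.2) is best possible for every admissible $a,b,c$. Pataki's own bound is also attained whenever $k(n-k)<m<t(n)$ (Remark 4.5), so it cannot be raised as a function of $n$, $k$ and $m$ alone.

Like Pataki, we count dimensions to find a direction in which one can move both ways. In place of faces of the semidefinite cone we use spaces of block triangular matrices. Perturbations that leave the active roots in place appear for polynomials in Eaton et al. (2017) and in Debus, Riener, and Schabert (2024). For $k=1$, the threshold $n-1$ is related to the bound on the Hessian signature of a real determinant used by Yabe (2015) in complexity theory.

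In §2 we construct the triangular spaces, and in §3 we derive the expansion needed for the converse. Section 4 contains the main theorem and its converse, together with results on existence and nonsmoothness. In §5 we show that $r\ge m+1$ at a strict local minimizer of $f_k$ in a holomorphic family with $m$ complex parameters. Section 6 deals with the spectral radius.

**Notation and preliminaries.**

*Linear algebra.* $\mathcal M^n$ is the space of real $n$ by $n$ matrices, with the Frobenius norm $\|\cdot\|$. We write $L(y)=\sum_{i=1}^m y_iA_i$, and assume $m\ge1$ throughout. Besides the continuity of eigenvalues, we use three standard facts (Horn and Johnson 2013).

- If the spectrum of $B\in\mathcal M^n$ is split into disjoint sets closed under conjugation, then a real similarity makes $B$ block diagonal, with one block for each set.
- A real similarity makes any real matrix block upper triangular, with diagonal blocks of order 1, or of order 2 with nonreal eigenvalues (the real Schur form).
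- If $P$ and $Q$ have no common eigenvalue, then the map $Z\mapsto ZQ-PZ$ is invertible (Sylvester's theorem).

*Weighted sums.* For $w\in\mathbb R^n$ put $F_w(B)=\sum_{i=1}^n w_i\alpha_i(B)$. Thus $f_k=F_w$ when $w$ consists of $k$ ones followed by zeros.

*The symmetric case.* Define

$$\tau(l,p,q)=\max\{i+j: t(i)+t(j)\le l,\ 0\le i\le p,\ 0\le j\le q\},$$

where $i$ and $j$ are integers. The following result is quoted for comparison, and is not used in our proofs.

THEOREM 1.1 (Pataki 1998, Theorem 4.3). *Let $A_0,\dots,A_m$ be symmetric and linearly independent, let $m>k(n-k)$, and let $x^*$ be an extreme point of the optimal set of* (1.1). *Then the $k$th and $(k+1)$st largest eigenvalues of $A(x^*)$ coincide, and their multiplicity is at least $n-\tau(t(n)-m-1,k-1,n-k-1)$.*

**2. Subspaces on which $F_w$ is affine.** Fix $w\in\mathbb R^n$ and $B\in\mathcal M^n$. A *level* of $B$ is a maximal set $J$ of indices on which $\alpha_i(B)$ has a common value $\alpha_J$. A level is *critical* if $w$ is not constant on it.

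For a critical level $J$, let $r_J=|J|$. Let $s_J\ge0$ be the algebraic multiplicity of the real number $\alpha_J$ as an eigenvalue. The remaining eigenvalues of the level form $c_J$ nonreal conjugate pairs, so $r_J=s_J+2c_J$.

We partition the indices outside the critical levels into *classes* according to the value of $w_i$. Each class $K$ is a union of levels, and we denote its weight by $w_K$. Define

$$D_w(B)=\binom n2-\sum_{K}\binom{|K|}2+\sum_{J}(s_J-1).\tag{2.1}$$

Here and below, $K$ runs over the classes and $J$ over the critical levels.

LEMMA 2.1. *There are a subspace $T\subseteq\mathcal M^n$ of codimension $D_w(B)$ and a linear function $\ell$ on $T$ such that*

$$F_w(B+Y)=F_w(B)+\ell(Y)$$

*for all sufficiently small $Y\in T$.*

PROOF. Since $F_w$ is invariant under similarity, we may change the basis. First make $B$ block diagonal, with one block for each class and one for each critical level. Then bring the block of each critical level to real Schur form.

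Now $B$ is block upper triangular with respect to a finer partition. Each class $K$ gives a diagonal block of order $|K|$. Each critical level $J$ gives $s_J$ blocks of order 1, and $c_J$ blocks of order 2 with nonreal eigenvalues. We call these the *small blocks* of $J$.

The *mean* of a square block is its trace divided by its order. Let $T$ consist of the matrices $Y$ such that

(i) $Y$ is block upper triangular with respect to the finer partition;

(ii) for each $J$, the diagonal blocks of $Y$ in the positions of the small blocks of $J$ have a common mean $z_J$.

Condition (i) consists of $\binom n2-\sum_K\binom{|K|}2-\sum_Jc_J$ equations, and (ii) consists of $\sum_J(s_J+c_J-1)$ equations. All of them are independent, so $T$ has codimension $D_w(B)$.

Let $Y\in T$ be small. The spectrum of $B+Y$ is the union of the spectra of its diagonal blocks. A small block of order 2 still has nonreal eigenvalues, whose real part is therefore its mean. Hence all $r_J$ eigenvalues coming from $J$ have real part $\alpha_J+z_J$.

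By continuity, eigenvalues coming from different levels keep their order. Thus the eigenvalues coming from $J$ occupy the positions $J$, and those of the block of $K$ occupy the positions $K$. Writing $Y_K$ for the diagonal block of $Y$ belonging to $K$, we obtain

$$F_w(B+Y)-F_w(B)=\sum_Kw_K\operatorname{tr}Y_K+\sum_J\Big(\sum_{i\in J}w_i\Big)z_J.\tag{2.2}$$

The right-hand side is linear in $Y$. □

The subspace $T$ depends on the basis, and any basis of the kind described may be used.

REMARK 2.2. Let $F_w=f_k$. If $\alpha_k(B)>\alpha_{k+1}(B)$, then there is no critical level, the classes have sizes $k$ and $n-k$, and

$$D_w(B)=k(n-k).\tag{2.3}$$

Otherwise there is exactly one critical level, whose parameters we denote by $r,s,c$. It is preceded by $a\le k-1$ indices and followed by $b\le n-k-1$ indices. Since $n=a+b+s+2c$,

$$D_w(B)=\binom n2-\binom a2-\binom b2+s-1=t(n)-1-t(a)-t(b)-2c.\tag{2.4}$$

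**3. A simple expansion for sums of eigenvalues.** This section prepares the converse of the main theorem. Let $B=\operatorname{Diag}(B_1,\dots,B_h)$, where the real blocks $B_j$ have orders $n_j$ and pairwise disjoint spectra. Partition $Y=(Y_{ij})\in\mathcal M^n$ accordingly, and let $Y^\circ$ be $Y$ with its diagonal blocks replaced by zero.

For small $Y$, exactly $n_j$ eigenvalues of $B+Y$ lie near the spectrum of $B_j$. Their sum $\sigma_j(Y)$ is real. For $i\ne j$, let $Z_{ij}$ be the unique solution of

$$Z_{ij}B_j-B_iZ_{ij}=Y_{ij}.\tag{3.1}$$

The next lemma comes from the classical perturbation theory of invariant subspaces (Stewart 1973). We prove it because the form of the remainder matters.

LEMMA 3.1. *The functions $\sigma_j$ are analytic near $0$. For fixed $\mu\in\mathbb R^h$, as $Y\to0$,*

$$\sum_j\mu_j\sigma_j(Y)=\sum_j\mu_j\operatorname{tr}(B_j+Y_{jj})+\sum_{i<j}(\mu_j-\mu_i)\operatorname{tr}(Y_{ji}Z_{ij})+O(\|Y\|\,\|Y^\circ\|^2).$$

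PROOF. Fix $j$. We look for a block column $W$ with $W_j=I$ and a matrix $X$ such that $(B+Y)W=WX$. The $j$th block row gives

$$X=B_j+Y_{jj}+\sum_{l\ne j}Y_{jl}W_l,\tag{3.2}$$

and the other block rows read

$$W_iX-B_iW_i=Y_{ij}+\sum_{l\ne j}Y_{il}W_l\qquad(i\ne j).\tag{3.3}$$

Substitute (3.2) into (3.3). At $Y=0$ the system is solved by $W_i=0$ $(i\ne j)$, and its derivative with respect to these unknowns is invertible there by Sylvester's theorem. The implicit function theorem gives a locally unique analytic solution $W_i(Y)$, whose linear part is $Z_{ij}$.

By uniqueness, $W_i(Y)=0$ when $Y^\circ=0$. So $W_i(Y)-Z_{ij}$ vanishes when $Y^\circ=0$, and its derivative is $O(\|Y\|)$. It is therefore $O(\|Y\|\,\|Y^\circ\|)$.

The matrix $X$ represents $B+Y$ on an invariant subspace and tends to $B_j$. Hence

$$\sigma_j(Y)=\operatorname{tr}X=\operatorname{tr}(B_j+Y_{jj})+\sum_{i\ne j}\operatorname{tr}(Y_{ji}Z_{ij})+O(\|Y\|\,\|Y^\circ\|^2).$$

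Finally, (3.1) gives

$$\operatorname{tr}(Y_{ij}Z_{ji})=\operatorname{tr}(B_jZ_{ji}Z_{ij})-\operatorname{tr}(Z_{ji}B_iZ_{ij})=-\operatorname{tr}(Y_{ji}Z_{ij}).$$

Multiplying the expansion of $\sigma_j$ by $\mu_j$ and summing completes the proof. □

LEMMA 3.2. *Let $v_1\ge\dots\ge v_r$ be not all equal, with mean $\bar v$. There is $\delta>0$ with the following property. If $\sum u_i=\sum v_i$ and $|u_i-\bar v|<\delta$ for all $i$, then $\sum v_i\beta_i\ge\sum u_i\beta_i$ for all $\beta_1\ge\dots\ge\beta_r$, with equality only if $\beta_1=\beta_r$.*

PROOF. For $1\le p<r$ we have $v_1+\dots+v_p>p\bar v$. So for small $\delta$ the numbers $d_p=\sum_{i\le p}(v_i-u_i)$ are positive. Summation by parts gives $\sum_i(v_i-u_i)\beta_i=\sum_{p<r}d_p(\beta_p-\beta_{p+1})$. □

**4. Clustering at local minimizers: The affine case.** We can now prove the main result. The matrices $A_0,\dots,A_m\in\mathcal M^n$ are arbitrary.

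THEOREM 4.1. *Let $w\in\mathbb R^n$, and let $x^*$ be an extreme local minimizer of $F_w\circ A$. Then*

$$m\le D_w(A(x^*)).\tag{4.1}$$

*In particular, let $F_w=f_k$ and $m>k(n-k)$. Then $\alpha_k(A(x^*))=\alpha_{k+1}(A(x^*))$, and in the notation of Remark* 2.2,

$$t(a)+t(b)\le t(n)-m-1-2c,\tag{4.2}$$

$$r\ge n-\tau(t(n)-m-1-2c,\ k-1,\ n-k-1),\tag{4.3}$$

$$s\ge m+1-\binom n2+\binom a2+\binom b2.\tag{4.4}$$

PROOF. Apply Lemma 2.1 to $B=A(x^*)$. We claim that

$$L(y)\notin T\quad\text{for all }y\ne0.\tag{4.5}$$

Indeed, if $L(y)\in T$, then $F_w(A(x^*+\theta y))$ is an affine function of $\theta$ near $0$. It has a local minimum at $0$, so it is constant near $0$. Since $x^*$ is extreme, $y=0$.

By (4.5), the map $L$ induces an injection of $\mathbb R^m$ into $\mathcal M^n/T$. This proves (4.1).

If $F_w=f_k$ and $m>k(n-k)$, then (2.3) excludes $\alpha_k(B)>\alpha_{k+1}(B)$. The two expressions in (2.4) give (4.4) and (4.2). Finally, (4.3) follows from (4.2), since $r=n-a-b$, $a\le k-1$ and $b\le n-k-1$. □

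Thus $m>\binom n2$ forces a multiple *real* eigenvalue, even for nonsymmetric data. We next prove the converse of (4.1).

THEOREM 4.2. *Let $w\in\mathbb R^n$ and $B\in\mathcal M^n$ satisfy one of the following conditions.*

(a) *$w_1\ge\dots\ge w_n\ge0$, and the nonreal eigenvalues in the critical levels of $B$ are simple.*

(b) *$B$ has no critical level.*

*Then there is an affine map $A:\mathbb R^m\to\mathcal M^n$ with $A(0)=B$, for which $0$ is an extreme local minimizer of $F_w\circ A$, if and only if $m\le D_w(B)$. If in addition the real eigenvalues in the critical levels are semisimple, the minimizer can be made strict.*

PROOF. Necessity is Theorem 4.1. For sufficiency we construct a subspace $\mathcal L$ of dimension $D_w(B)$ such that $B$ is an extreme local minimizer of $F_w$ on $B+\mathcal L$. Any $m$ independent elements of $\mathcal L$ can then serve as $A_1,\dots,A_m$.

*A smooth minorant.* After a real similarity, $B=\operatorname{Diag}(B_1,\dots,B_h)$ with blocks of three kinds:

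- a *class block* for each class;
- a *real block* $\alpha_JI+N_J$ of order $s_J$, with $N_J$ nilpotent, for each $J$ with $s_J>0$;
- a *pair block* of order 2 for each nonreal pair in a critical level.

By assumption, these blocks have pairwise disjoint spectra. We write $j\sim J$ if block $j$ comes from the critical level $J$.

We choose pairwise distinct numbers $\mu_1,\dots,\mu_h$. The block of a class $K$ gets $w_K$. In case (b) there are no other blocks.

In case (a), let $\bar w_J$ be the mean of $w$ on $J$. It is positive, and lies strictly between $\min_Jw$ and $\max_Jw$. The weights before $J$ are at least $\max_Jw$, and those after $J$ are at most $\min_Jw$. So the numbers $\bar w_J$ and $w_K$ are all distinct. For $j\sim J$, choose $\mu_j$ close to $\bar w_J$ and subject to

$$\sum_{j\sim J}n_j\mu_j=r_J\bar w_J.\tag{4.6}$$

If $J$ has one block, this means $\mu_j=\bar w_J$. If it has several, the hyperplane (4.6) is contained in no hyperplane $\mu_i=\mu_j$, so the $\mu_j$ can be made distinct. We take them close enough to $\bar w_J$ that all $h$ numbers are distinct and Lemma 3.2 applies on every $J$.

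Put $\varphi(Y)=\sum_j\mu_j\sigma_j(Y)$. For small $Y$, each class contributes equally to $F_w(B+Y)$ and to $\varphi(Y)$. On each critical level $J$ apply Lemma 3.2, with $v=(w_i)_{i\in J}$, with $\beta$ the real parts of the perturbed eigenvalues, and with $u$ listing the numbers $\mu_j$ of the blocks from which they come. This gives

$$F_w(B+Y)\ge\varphi(Y),\qquad \varphi(0)=F_w(B).\tag{4.7}$$

Equality in (4.7) requires that, for every $J$, the eigenvalues coming from $J$ have a common real part.

*The subspace.* Let $\mathcal L$ consist of the matrices $Y$ satisfying the following linear conditions, with $Z_{ij}$ as in (3.1).

1. $Y_{ji}=(\mu_j-\mu_i)Z_{ij}^T$ for $i<j$.
2. $Y_{jj}$ is zero for a class block, symmetric for a real block, and a multiple of $I$ for a pair block.
3. $\sum_{j\sim J}\mu_j\operatorname{tr}Y_{jj}=0$ for every $J$.

The blocks $Y_{ij}$ with $i<j$ are free. Each equation in condition 3 removes one dimension, by (4.6) and $\bar w_J>0$. Hence

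$$\dim\mathcal L=\Big[\binom n2-\sum_K\binom{|K|}2-\sum_J\Big(\binom{s_J}2+c_J\Big)\Big]+\sum_J\big(t(s_J)+c_J-1\big)=D_w(B).$$

*Minimality.* For $Y\in\mathcal L$, Lemma 3.1 gives

$$\varphi(Y)-\varphi(0)=\sum_{i<j}(\mu_j-\mu_i)^2\|Z_{ij}\|^2+O(\|Y\|\,\|Y^\circ\|^2).$$

On $\mathcal L$, the matrix $Y^\circ$ is a linear function of $(Z_{ij})_{i<j}$. As the $\mu_j$ are distinct, there is $\gamma>0$ such that for all small $Y\in\mathcal L$,

$$F_w(B+Y)\ge\varphi(Y)\ge F_w(B)+\gamma\|Y^\circ\|^2.\tag{4.8}$$

So $B$ is a local minimizer.

*Extremality.* Suppose that $Y\in\mathcal L$ is small and $F_w(B+Y)=F_w(B)$. By (4.8), $Y$ is block diagonal and equality holds in (4.7). So the eigenvalues coming from $J$ have a common real part $\alpha_J+z_J$, and $\operatorname{tr}Y_{jj}=n_jz_J$ for $j\sim J$. Condition 3 and (4.6) now give $z_J=0$. In particular, $Y_{jj}=0$ for the pair blocks.

For a real block, the eigenvalues of $N_J+Y_{jj}$ lie on the imaginary axis. Since $Y_{jj}$ is symmetric,

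$$0\ge\operatorname{tr}\big((N_J+Y_{jj})^2\big)=2\operatorname{tr}(N_JY_{jj})+\|Y_{jj}\|^2.\tag{4.9}$$

If every $N_J$ is zero, this gives $Y=0$, and the minimizer is strict. In general, suppose also that $F_w(B-Y)=F_w(B)$. Adding the inequalities (4.9) for $Y$ and $-Y$ gives $Y=0$. Hence the minimizer is extreme. □

If the optimal set is nonempty and compact, its points of largest Euclidean norm are extreme local minimizers. The next result needs neither compactness nor attainment of the infimum.

THEOREM 4.3. *Let $F_w\circ A$ be bounded below, let $x^0\in\mathbb R^m$, and put*

$$\mathcal C=\{x:F_w(A(x))\le F_w(A(x^0))\}.$$

*If $F_w\circ A$ is not constant on any line in $\mathcal C$, then some $x\in\mathcal C$ satisfies $m\le D_w(A(x))$. In particular, if the optimal set is nonempty and contains no line, then the conclusions of Theorem* 4.1 *hold at some optimal solution.*

PROOF. The integer

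$$\Phi(B)=\sum_J(r_J-1)+\sum_Js_J$$

lies between $0$ and $2n-1$. Let $x\in\mathcal C$ and $B=A(x)$, and suppose that $m>D_w(B)$. It suffices to find $x'\in\mathcal C$ with $\Phi(A(x'))>\Phi(B)$.

Take $T$ and $\ell$ from Lemma 2.1, and choose $y\ne0$ with $Y=L(y)\in T$. Refer to the classes and the critical levels of $B$ as *groups*. Since $B+\theta Y$ is block triangular, each of its eigenvalues comes from a group. Let $\Theta$ be the largest open interval containing $0$ on which

(i) eigenvalues from different groups have different real parts;

(ii) the small blocks of order 2 have nonreal eigenvalues.

The positions occupied by each group do not change on $\Theta$. So the computation (2.2) gives $F_w(B+\theta Y)=F_w(B)+\theta\ell(Y)$ on $\Theta$, and by continuity on its closure.

The interval $\Theta$ has a finite endpoint $\theta^*$ with $\theta^*\ell(Y)\le0$. If $\ell(Y)\ne0$, this holds because the objective is bounded below. If $\ell(Y)=0$, it holds because the objective is not constant on a line in $\mathcal C$. Put $x'=x+\theta^*y\in\mathcal C$.

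At $\theta^*$, the eigenvalues from each critical level of $B$ still have a common real part, and those from small blocks of order 1 are still real. So each critical level of $B$ lies in a critical level of $A(x')$, and neither sum in $\Phi$ decreases.

One of (i) and (ii) fails at $\theta^*$. If (ii) fails, the second sum increases. If (i) fails, some level of $A(x')$ meets two groups. That level is critical, since it contains either a critical level of $B$ or indices from two classes. The partition of $\{1,\dots,n\}$ into critical levels and singletons then becomes strictly coarser. The first sum equals $n$ minus the number of parts, so it increases. □

Some condition on lines is necessary. If $A_0$ is diagonal with distinct entries and $A_1,\dots,A_m$ form a basis of the strictly upper triangular matrices, then $m=\binom n2$ and no clustering ever occurs.

For $f_k$ the condition holds whenever $\operatorname{tr}(L(y)^2)>0$ for all $y\neq0$, and hence for independent symmetric data. To see this, suppose that $f_k(B+\theta Y)$ is constant. Dividing by $|\theta|$ and letting $\theta\to\pm\infty$ gives $f_k(Y)=f_k(-Y)=0$. Since $k<n$, all $\alpha_i(Y)$ vanish, and so $\operatorname{tr}(Y^2)\le0$.

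We turn to nonsmoothness. Pataki pointed out that nonsmoothness of $f_k$ at $A(x^*)$ need not pass to $f_k\circ A$. The second part of the following result gives conditions under which it does.

COROLLARY 4.4. *Let $n\ge3$ and $m>k(n-k)$, and let $x^*$ be an extreme local minimizer of $f_k\circ A$.*

1. *If $m>k(n-k)+n-3$, then $f_k$ is not differentiable at $A(x^*)$. This threshold is best possible.*
2. *If $m>ab+ar+br+\binom r2-c$, in particular if $m>\binom n2$, then $f_k\circ A$ is not differentiable at $x^*$. For symmetric data it suffices that $m>ab+ar+br$, in particular that $m>n^2/3$.*

PROOF. Use the basis of Lemma 2.1 for $B=A(x^*)$, and let $Y$ satisfy condition (i) in its proof. List the means of the small blocks of $Y$ as $z_1,\dots,z_r$, each repeated according to the order of its block. Near $\theta=0$, the function $f_k(B+\theta Y)$ is an affine function plus the sum of the $k-a$ largest among $\theta z_1,\dots,\theta z_r$. Since $0<k-a<r$, it is differentiable at $0$ only if all $z_i$ are equal, that is, only if $Y\in T$.

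If there are at least two small blocks, some such $Y$ lies outside $T$, so $f_k$ is not differentiable at $B$. Otherwise the critical level is a single nonreal pair. Then $a=k-1$, $b=n-k-1$ and $D_w(B)=k(n-k)+n-3$, so (4.1) proves the first claim. Near a matrix of this last kind $f_k$ is analytic by Lemma 3.1, so Theorem 4.2 shows that the threshold is sharp.

Condition (i) consists of $ab+ar+br+\binom r2-c$ equations. If $m$ is larger, then some $L(y)$ with $y\ne0$ satisfies them. By (4.5) it lies outside $T$, so $f_k\circ A$ is not differentiable along $y$.

For symmetric data, use an orthonormal eigenbasis of $B$. If $m>ab+ar+br$, then some $L(y)$ with $y\ne0$ is block diagonal, with blocks of orders $a,r,b$. The middle block of $B$ is scalar, so the basis can be chosen to diagonalize the middle block of $L(y)$ as well. Then $L(y)$ satisfies (i), and we conclude as before. □

REMARK 4.5. The minimizers in Theorem 4.2 are local. For $f_k$ and $c=0$, equality in (4.2) also occurs at unique global minimizers of symmetric problems. Let $a\le k-1$, $b\le n-k-1$ and $r=n-a-b$, and put

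$$B=\operatorname{Diag}(2I_a,I_r,0_b),\qquad U=\operatorname{Diag}\big(I_a,\tfrac{k-a}{r}I_r,0_b\big).$$

Let $\mathcal L$ consist of the symmetric matrices whose first and last diagonal blocks vanish and whose middle block has trace zero. Its dimension is $t(n)-1-t(a)-t(b)$.

For $X\in B+\mathcal L$, write $X-\alpha_k(X)I=V-W$, where $V$ and $W$ are the positive and negative parts. Then

$$f_k(X)-f_k(B)=f_k(X)-\operatorname{tr}(UX)=\operatorname{tr}((I-U)V)+\operatorname{tr}(UW)\ge0.$$

Equality confines $V$ to the first diagonal block and $W$ to the last, which forces $X=B$.

Now let $k(n-k)<m<t(n)$. Choose $a,b$ attaining $\tau(t(n)-m-1,k-1,n-k-1)$, and take an $m$-dimensional subspace of $\mathcal L$. The resulting problem attains the bound of Theorem 1.1.

REMARK 4.6. For arbitrary $w$, Theorem 4.1 forces a critical level once $m$ exceeds the number of pairs $i<j$ with $w_i\ne w_j$. By Theorem 4.2(b), this threshold is exact. For *symmetric* data the exact threshold is

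$$\operatorname{inv}(w)=|\{(i,j):i<j,\ w_i>w_j\}|.$$

Indeed, let $x^*$ be an extreme local minimizer at which $B=A(x^*)$ has no critical level. In an orthonormal basis, $B=\operatorname{Diag}(\beta_1I,\dots,\beta_hI)$ with $\beta_1>\dots>\beta_h$. Let $\mu_j$ be the weight on the $j$th level. By Lemma 3.1, the quadratic term of $F_w(B+Y)$ for symmetric $Y$ is

$$\sum_{i<j}\frac{\mu_i-\mu_j}{\beta_i-\beta_j}\,\|Y_{ij}\|^2.$$

If $m>\operatorname{inv}(w)$, then some $Y=L(y)$ with $y\ne0$ has $Y_{ij}=0$ whenever $i<j$ and $\mu_i>\mu_j$. Minimality then forces $Y_{ij}=0$ whenever $\mu_i\ne\mu_j$. Hence $Y\in T$, contradicting (4.5).

Conversely, let $B$ be diagonal with strictly decreasing entries. Perturb it by the symmetric matrices supported on the pairs counted by $\operatorname{inv}(w)$. The same expansion shows that $B$ is a strict local minimizer. For example, the threshold is $n-k$ for minimizing the $k$th eigenvalue alone, and $n-2$ for maximizing the gap between two consecutive eigenvalues.

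**5. Clustering at local minimizers: The holomorphic case.** The definitions of $\alpha_i$, $f_k$, $a$, $r$ and $b$ apply equally to complex matrices. When the parameters are complex and the minimizer is strict, the map $A$ need not be affine, and the bound does not involve $n$.

We use the following fact about analytic sets (Chirka 1989). If fewer than $m$ holomorphic functions vanish at a point of $\mathbb C^m$, then their common zero set contains a nonconstant holomorphic disc through that point.

THEOREM 5.1. *Let $A$ be a holomorphic map from an open subset of $\mathbb C^m$ to the complex $n$ by $n$ matrices, and let $x^*$ be a strict local minimizer of $f_k\circ A$. Then $\alpha_k(A(x^*))=\alpha_{k+1}(A(x^*))$ and*

$$r\ge m+1.$$

*Equality can occur for all $1\le k<n$ and $1\le m<n$.*

PROOF. The power sums of an isolated group of eigenvalues of $A(x)$ are holomorphic in $x$, being contour integrals of $\zeta^j\operatorname{tr}\big((\zeta I-A(x))^{-1}\big)$. If $\alpha_k>\alpha_{k+1}$ at $x^*$, then $f_k\circ A$ is locally the real part of a holomorphic function, which has no strict local minimum. So $\alpha_k=\alpha_{k+1}$.

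For $x$ near $x^*$, let $\nu_1,\dots,\nu_r$ be the eigenvalues coming from the critical level, and let $\eta$ be their mean. Let $g$ be the sum of the $a$ rightmost eigenvalues plus $(k-a)\eta$. The functions $g$ and

$$p_j=\sum_{i=1}^r(\nu_i-\eta)^j\qquad(j=2,\dots,r)$$

are holomorphic. Consider the set on which every $p_j$ has the same value as at $x^*$. By Newton's identities, the multiset $\{\nu_i-\eta\}$ is constant there, so it lies on the imaginary axis. Hence $f_k\circ A=\operatorname{Re}g$ on this set.

If $r-1<m$, the set contains a nonconstant holomorphic disc through $x^*$. Along the disc, $\operatorname{Re}g$ is harmonic and has a local minimum, so it is constant. This contradicts strictness.

For sharpness, choose $a\le k-1$ and $b\le n-k-1$ with $a+b=n-m-1$. Put $u=(x_1,\dots,x_m,-\sum_i x_i)$ and $q=\sum_i u_i^2$, and let

$$A(x)=\operatorname{Diag}(I_a,\ u_1-q,\dots,u_{m+1}-q,\ -I_b).$$

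The entries of $\operatorname{Re}u$ sum to zero, and $0<k-a<m+1$. So the sum of its $k-a$ largest entries is at least $\delta\|\operatorname{Re}u\|$ for a constant $\delta>0$. For small $x\ne0$ we obtain

$$f_k(A(x))-f_k(A(0))\ge\delta\|\operatorname{Re}u\|+(k-a)\big(\|\operatorname{Im}u\|^2-\|\operatorname{Re}u\|^2\big)>0.\qquad\square$$

**6. Minimizing the spectral radius.** We return to real affine families. In discrete time, stability is governed by the spectral radius $\rho(B)$, the largest modulus of an eigenvalue. Optimality conditions for minimizing it were given by Overton and Womersley (1988). The argument of §2 needs one change, because the modulus of a nonreal pair is not affine in the entries of its block.

THEOREM 6.1. *Let $x^*$ be an extreme local minimizer of $\rho\circ A$, with $\rho(A(x^*))>0$. Suppose that $A(x^*)$ has $r$ eigenvalues of largest modulus, including $c$ nonreal conjugate pairs. Then*

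$$rn-\binom r2\ \ge\ m+1+c.$$

PROOF. Put $B=A(x^*)$. After a real similarity, $B$ is block upper triangular, with small blocks $B_i$ carrying the $r$ eigenvalues of largest modulus, and one block of order $n-r$ carrying the others.

Let $T$ consist of the block upper triangular matrices $Y$ whose small blocks $Y_i$ have the following form for some common $z\in\mathbb R$:

- $Y_i=zB_i$ for the blocks of order 1;
- $Y_i=B_i(zI+S_i)$ for the blocks of order 2, where $S_i$ is symmetric with trace zero.

The small blocks have $r+2c$ entries in all. Since each $B_i$ is invertible, these conditions leave a space of dimension $1+2c$ for them. So $T$ has codimension

$$\binom n2-\binom{n-r}2-c+(r-1)=rn-\binom r2-1-c.$$

If $m$ exceeds this number, choose $y\ne0$ with $Y=L(y)\in T$. For small $\theta$, a small block of order 2 of $B+\theta Y$ has nonreal eigenvalues, with squared modulus

$$\det(B_i+\theta Y_i)=\rho(B)^2\big((1+\theta z)^2+\theta^2\det S_i\big)\le\rho(B)^2(1+\theta z)^2.$$

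The small blocks of order 1 have modulus $\rho(B)(1+\theta z)$, and the remaining eigenvalues have smaller modulus. Hence $\rho(B+\theta Y)\le\rho(B)(1+\theta z)$ near $\theta=0$. Local minimality gives first $z=0$, and then $\rho(B+\theta Y)=\rho(B)$ for all small $\theta$. This contradicts the extremality of $x^*$. □

For $c=0$ and $r\ge2$, the bound is attained by the family of Remark 4.5 with $k=1$, since $\rho\ge f_1$ with equality at $B$. We do not claim that it is sharp when $c>0$. For the special case of companion families, Eaton et al. (2017) obtain an optimal solution with at least $m+1$ active roots.

**References**

Barvinok, A. (1995). Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.* **13** 189–202.

Barvinok, A. (2001). A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete Comput. Geom.* **25** 23–31.

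Blondel, V. D., M. Gürbüzbalaban, A. Megretski, M. L. Overton (2012). Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Trans. Automat. Control* **57** 3078–3089.

Burke, J. V., A. S. Lewis, M. L. Overton (2001a). Optimal stability and eigenvalue multiplicity. *Found. Comput. Math.* **1** 205–225.

Burke, J. V., A. S. Lewis, M. L. Overton (2001b). Optimizing matrix stability. *Proc. Amer. Math. Soc.* **129** 1635–1642.

Chirka, E. M. (1989). *Complex Analytic Sets*, Kluwer, Dordrecht.

Cullum, J., W. E. Donath, P. Wolfe (1975). The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices. *Math. Programming Stud.* **3** 35–55.

Debus, S., C. Riener, R. Schabert (2024). Slices of stable polynomials and connections to the Grace–Walsh–Szegő theorem. arXiv:2402.05905.

Eaton, J., S. Grundel, M. Gürbüzbalaban, M. L. Overton (2017). Polynomial root radius optimization with affine constraints. *Math. Programming* **165** 509–528.

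Horn, R. A., C. R. Johnson (2013). *Matrix Analysis*, 2nd ed., Cambridge University Press.

Im, J., H. Wolkowicz (2021). A strengthened Barvinok–Pataki bound on SDP rank. *Oper. Res. Lett.* **49** 837–841.

Li, Y., W. Xie (2023). On the partial convexification for low-rank spectral optimization: Rank bounds and algorithms. arXiv:2305.07638.

Overton, M. L., R. S. Womersley (1988). On minimizing the spectral radius of a nonsymmetric matrix function: Optimality conditions and duality theory. *SIAM J. Matrix Anal. Appl.* **9** 473–498.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

Shapiro, A., M. K. H. Fan (1995). On eigenvalue optimization. *SIAM J. Optim.* **5** 552–569.

Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.* **15** 727–764.

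Tantipongpipat, U., S. Samadi, M. Singh, J. Morgenstern, S. Vempala (2019). Multi-criteria dimensionality reduction with applications to fairness. *Advances in Neural Information Processing Systems* **32**.

Yabe, A. (2015). Bi-polynomial rank and determinantal complexity. arXiv:1504.00151.
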